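\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\large\textbf{The Signal Needed for Bayesian Group Selection in Logistic Regression Depends on How Much of the Design the Prior Uses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic regression with $n$ observations and $r$ groups of $g$ covariates, at most $s$ of which are active, over bounded and well-conditioned designs.
Call a prior with exact zeros $K$-way if it depends on the design only through the joint empirical distributions of $K$ groups at a time.
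Spike and slab priors that ignore the design, or use only its Gram matrix, are $2$-way.
Fix $K\ge2$, and suppose that $s\ge K+2$, $r\to\infty$, $g^3\le n$ and $s^4g(g+\log r)^2=o(n\log r)$.
We prove that the smallest squared group norm at which some $K$-way prior gives uniform strong selection consistency is of order $(g+\log r)/n$.
The minimax order is $(\sqrt{g\log r}+\log r)/n$, and we attain it with a Jeffreys slab, which is $s$-way.
Hence, in this regime, every $K$-way prior is suboptimal by an unbounded factor when $g\gg\log r$.
The lower bound $g/n$ puts no restriction on the shape of the prior, and for $rg<n/2$ it already holds over exactly orthogonal designs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let independent binary responses follow the logistic regression model
\begin{equation}\label{model}
P(E_i=1\mid x_i,\beta)=\frac{\exp\{x_i^T\beta\}}{1+\exp\{x_i^T\beta\}},\qquad i=1,\ldots,n,
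\end{equation}
and suppose that the $p=rg$ covariates fall into $r$ known groups of size $g$.
The aim of group selection is to find the groups with nonzero coefficients, of which there are at most $s$.
Groups can be large, as in brain imaging, where a group collects the voxels of a region.
The basic theoretical question is how large the smallest Euclidean norm $\rho$ of an active group must be for a posterior to find the right groups.

On the frequentist side, penalized methods for \eqref{model} go back to \cite{Meier}.
In the Gaussian sequence model, \cite{Butucea} showed that exact group selection becomes possible when, in our notation, $n\rho^2$ is of order $\sqrt{g\log r}+\log r$.
The square root is the benefit of pooling: a large group can be detected long before its coefficients can be estimated.

Bayesian group selection in linear regression was analyzed by \cite{XuGhosh} and \cite{YangNarisetty}.
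Building on \cite{Narisetty}, \cite{LeeCao} proved strong selection consistency in \eqref{model} for a spike and slab prior with a Gaussian slab.
With $s$ active groups and a well-conditioned design, they require $(sg)^4\log r\le n$ and $n\rho^2\gtrsim sg\log r$.
For ungrouped covariates, \cite{LeeChaeMartin} and \cite{LiLu} have since reached the optimal order $n\rho^2\asymp\log p$, the latter with standard priors that ignore the design.
One might expect that a well-chosen prior of the same kind is also optimal for groups.

In this paper, we show that for large groups no such prior exists, and we determine the order of the loss.
We call a prior with exact zeros \emph{$K$-way} if it uses the design only through the joint empirical distributions of $K$ groups at a time.
For fixed $K$ with $2\le K\le s-2$, we obtain the following orders for $n\rho^2$:
\begin{center}
\begin{tabular}{ll}
\hline
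Procedure & Necessary and sufficient order\\ \hline
Best selector & $\sqrt{g\log r}+\log r$\\
Posterior under a calibrated Jeffreys slab & $\sqrt{g\log r}+\log r$\\
Posterior under the best $K$-way prior & $g+\log r$\\ \hline
\end{tabular}
\end{center}
These are worst-case results over bounded, well-conditioned designs, and they assume $r\to\infty$, $g^3\le n$ and $s^4g(g+\log r)^2=o(n\log r)$.
Our main result is the lower bound in the last row (Theorem \ref{thm:lower}).
It allows any slab, any hyperprior and any dependence between groups.
It is not caused by collinearity, since for $p<n/2$ it holds with $X^TX=nI_p$.
Its source is the Fisher information of logistic regression, which depends on all the active groups jointly.

That priors ignoring the covariate distribution can be inefficient is a theme of \cite{RobinsRitov} and \cite{Ritov}, who estimate functionals in infinite-dimensional models.
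Our argument that a selection consistent posterior must have little bias is related to their work and to the plug-in property of \cite{BickelRitov}.
Here the model is parametric, and the prior may know every margin of the design up to a fixed order.
The positive results rest on the classical fact that Jeffreys' prior cancels the determinant in Laplace's approximation \citep{ClarkeBarron}, which \cite{ChenIbrahimKim} used for variable selection in binomial regression.

Section \ref{sec:prelim} describes the model and the priors.
Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope.
All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[r]=\{1,\ldots,r\}$ and use $\|\cdot\|$ for the Euclidean and operator norms.
For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
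For positive sequences, $a_n\lesssim b_n$ means $a_n=O(b_n)$, $a_n\ll b_n$ means $a_n=o(b_n)$, and $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$.
Let
\[
\psi(x)=\log(1+e^x),\qquad \mu=\psi',\qquad w=\psi''.
\]
The quantities $r,g,s,\rho$ may depend on $n$, with $1\le s\le r$, and
\[
\Delta=\sqrt{g\log r}+\log r .
\]

\subsection{Model Specification}
The design $X\in\bbR^{n\times p}$ is fixed, and the groups $G_1,\ldots,G_r$ partition $[p]$ into sets of size $g$.
For a model $k\subseteq[r]$, let $G_k=\bigcup_{j\in k}G_j$ and let $X_{G_k}$ contain the corresponding columns.
The log likelihood and the information matrix of model $k$ are
\[
L_n(\beta)=\sum_{i=1}^n\{E_ix_i^T\beta-\psi(x_i^T\beta)\},\qquad
H_k(\beta)=\sum_{i=1}^nw(x_i^T\beta)\,x_{iG_k}x_{iG_k}^T .
\]

A \emph{prior} assigns to each design $X$ a probability measure $\Pi_X$ on pairs $(Z,\beta)$, where $Z\subseteq[r]$ and $\beta_{G_j}=0$ for $j\notin Z$.
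It may depend on $n,r,g,s,\rho$, but not on the responses.
The posterior of the model is
\[
\pi(Z=k\mid E)\propto\int_{\{Z=k\}}\exp\{L_n(\beta)\}\,d\Pi_X .
\]
The \emph{$K$-way margins} of $X$ are the empirical distributions of the rows of $X_{G_k}$, for all $k$ with $|k|\le K$.
A prior is \emph{$K$-way} if $\Pi_X=\Pi_{X'}$ whenever $X$ and $X'$ have the same $K$-way margins.

The $2$-way priors already form a large class.
They include all priors that ignore $X$, such as that of \cite{LeeCao} and its bi-level extension.
Since the $2$-way margins determine $X^TX$, they include slabs with covariance proportional to $(X_{G_k}^TX_{G_k})^{-1}$ and mixtures of these, as in \cite{BoveHeld}.
They also include products of separate Jeffreys priors, one for each group.

Two particular priors will be used, both restricted to $|Z|\le s$.
The \emph{Gaussian slab prior} is that of \cite{LeeCao}.
Before the restriction, groups enter $Z$ independently with probability $q$, and $\beta_{G_j}\sim N_g(0,\tau^2I_g)$ independently for $j\in Z$.
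We parametrize $q$ by a penalty $\alpha$:
\begin{equation}\label{gauss}
q/(1-q)=(n\tau^2)^{g/2}e^{-\alpha},\qquad\tau\ge1 .
\end{equation}
The \emph{Jeffreys slab prior} is
\begin{equation}\label{jeff}
\Pi_X(Z=k,\ d\beta_{G_k})\propto e^{-\alpha|k|}\det\{H_k(\beta)/(2\pi)\}^{1/2}\,d\beta_{G_k},\qquad|k|\le s,
\end{equation}
with weight one for the empty model.
It is proper, by the Cauchy--Binet formula and $\int w^{1/2}<\infty$; see also \cite{IbrahimLaud}.
It is an $s$-way prior.

\section{Main results}\label{sec:main}

Let $\beta_0$ be the true coefficient vector and $t=\{j:\beta_{0,G_j}\ne0\}$ the true model.
Fix constants $M\ge3$, $0<\lambda\le1/12$ and $\Lambda\ge2$.
We use the following conditions.

\medskip
\noindent{\bf Condition (A1)} $r\to\infty$ and $s^4g(g+\log r)^2=o(n\log r)$.

\smallskip
\noindent{\bf Condition (A2)} $\max_{i,j}|x_{ij}|\le M$, and for every $k$ with $|k|\le2s$,
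\[
\lambda I\preceq n^{-1}H_k(\beta_0),\qquad n^{-1}X_{G_k}^TX_{G_k}\preceq\Lambda I .
\]
\noindent{\bf Condition (A3)} $|t|\le s$ and $\|\beta_{0,G_j}\|\ge\rho$ for all $j\in t$.
\medskip

When $g,r\to\infty$, Condition (A1) and the inequality $g^3\le n$ both follow from the restriction $(sg)^4\log r\le n$ of \cite{LeeCao}.
Condition (A2) is their design condition with a constant upper eigenvalue bound.
The numerical restrictions on $M,\lambda,\Lambda$ only ensure that the designs in our lower bounds are admissible.
Condition (A3) is the beta-min condition.

Let $\cP(\rho)$ be the set of pairs $(X,\beta_0)$ satisfying (A2) and (A3).
A sequence of priors is \emph{ratio consistent} over $\cP(\rho)$ if, for every $\epsilon>0$,
\[
\sup_{(X,\beta_0)\in\cP(\rho)}P_{X,\beta_0}\Big\{\max_{k\ne t}\pi(Z=k\mid E)\ge\epsilon\,\pi(Z=t\mid E)\Big\}\longrightarrow0 .
\]
It is \emph{strongly selection consistent} over $\cP(\rho)$ if $\pi(Z=t\mid E)\to1$ in probability, uniformly over $\cP(\rho)$.
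These are the uniform versions of the two notions in \cite{LeeCao}, and the second implies the first.
Our main theorem rules out the weaker one.

\begin{theorem}[Lower bound for every $K$-way prior]\label{thm:lower}
Fix $K\ge2$.
Suppose that $s\ge K+2$, $g\to\infty$, $g^3\le n$ and $s(g+\log r)=o(n)$.
If $n\rho^2=o(g)$, then no sequence of $K$-way priors is ratio consistent over $\cP(\rho)$.
If also $p<n/2$, this remains true when $\cP(\rho)$ is restricted to designs with centered columns and $X^TX=nI_p$.
\end{theorem}

The proof follows a single posterior draw of a large, weak group.
In standardized coordinates, call the draw $y\in\bbR^g$ and let $W$ be the noise in the score of that group.
The posterior must not replace part of the signal by an irrelevant group, and this forces $y^TW\approx g$.
It must also discard the group when the group is inactive and its Fisher information is slightly smaller, and this forces $\|y\|^2\le y^TW+o(g)$.
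Together these give $\|y-W\|^2=o(g)$.
The likelihood is too flat for any posterior draw to reproduce the noise so accurately.
All the designs needed for these comparisons have the same $K$-way margins.

The next theorem shows that the bound is attained, and that a prior using all groups of a model jointly does better.

\begin{theorem}[Strong selection consistency]\label{thm:upper}
Assume Condition {\rm(A1)}.
There is a constant $A_0=A_0(M,\lambda,\Lambda)$ such that the following hold for every fixed $A\ge A_0$.
\begin{enumerate}
\item[(i)] The Gaussian slab prior \eqref{gauss} with $\alpha=g/2+A(g+\log r)$ is strongly selection consistent over $\cP(\rho)$ if $n\rho^2\ge8A(g+\log r)/\lambda$.
\item[(ii)] The Jeffreys slab prior \eqref{jeff} with $\alpha=g/2+A\Delta$ is strongly selection consistent over $\cP(\rho)$ if $n\rho^2\ge8A\Delta/\lambda$.
\item[(iii)] With $\alpha$ and $\rho$ as in (ii), the maximizer over $|k|\le s$ of $\sup_{\beta_{G_k}}L_n(\beta)-\alpha|k|$ equals $t$ with probability tending to one, uniformly over $\cP(\rho)$.
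\end{enumerate}
\end{theorem}

The penalty in (iii) does not involve the design.
Thus the loss in Theorem \ref{thm:lower} comes from integrating the likelihood, and maximizing it incurs no such loss.
We note that the odds in \eqref{gauss} can exceed one for large $g$, because they offset the volume of the slab.

No procedure improves on the order in (ii).

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Under Condition {\rm(A1)}, if $n\rho^2\le\Delta$, then
\[
\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{(X,\beta_0)\in\cP(\rho)}P_{X,\beta_0}(\hat t\ne t)\ge1/2,
\]
where the infimum is over all selectors $\hat t=\hat t(X,E)$.
\end{theorem}

\begin{corollary}[Optimal order for $K$-way priors]\label{cor}
Fix $K\ge2$, and assume Condition {\rm(A1)}, $s\ge K+2$ and $g^3\le n$.
If some sequence of $K$-way priors is ratio consistent over $\cP(\rho)$, then $\liminf n\rho^2/(g+\log r)>0$.
If $n\rho^2\ge8A_0(g+\log r)/\lambda$, then a prior that ignores $X$ is strongly selection consistent over $\cP(\rho)$.
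\end{corollary}

So knowledge of all $K$-way margins does not improve the order at all.
For $g\gg\log r$, the best $K$-way prior loses a factor of order $\sqrt{g/\log r}$ in $\rho^2$.
For example, with $s$ fixed, $g\asymp n^{1/4}$ and $\log r\asymp\log n$, this factor is $n^{1/8}/\sqrt{\log n}$.

\section{Discussion}\label{sec:disc}

Under the conditions of Corollary \ref{cor}, with fixed $s\ge4$ and $g\gg\log r$, an $s$-way prior attains the minimax order and no $(s-2)$-way prior does.
We have not settled the case $K=s-1$, or that of $K$ growing with $n$.

Theorem \ref{thm:lower} concerns uniformity over designs, and it leaves room for better behavior under a particular known covariate distribution.
It does not cover priors that use the responses, or continuous spikes.
It also does not exclude a posterior mode that is correct while a rival model retains comparable probability.
Finally, we have not studied computation under \eqref{jeff}, whose slab is not conditionally Gaussian.

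\section*{Supplementary Material}

Throughout, ``with high probability'' means with probability tending to one.
All arguments remain valid along subsequences of $n$.
Auxiliary lemmas are stated at the end.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that a sequence of $K$-way priors is ratio consistent.
Put
\[
m=n/g,\qquad\delta=\max\{n\rho^2/g,\,1/g\}^{1/8},\qquad\theta=\delta^2/\sqrt m,\qquad\gamma_0=\delta^3/\sqrt m .
\]
Then $\delta\to0$ and $m\ge g^2$, so that
\begin{equation}\label{scales}
\rho\ll\gamma_0\ll\theta\ll m^{-1/2},\quad n\gamma_0^2\to\infty,\quad g\gamma_0\to0,\quad n\theta^4\to0,\quad1+m\theta\ll\delta\sqrt m .
\end{equation}

\medskip\noindent\emph{Step 1: the base experiment.}
Let $\mathcal A$ be the set of points of $[-1,1]^K$ with dyadic rational coordinates.
Fix a probability $\varpi$ on $\mathcal A$ that is positive at every point, is invariant under sign changes of coordinates, and gives mass at least $1/2$ to $\{\pm1\}^K$.
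Let $m_a=\lfloor\varpi(a)m/16\rfloor$.
By dominated convergence, $\sum_am_a=(1+o(1))m/16$.
Let $h_1,\ldots,h_g$ be the rows of $\sqrt g$ times the orthogonal discrete cosine matrix of order $g$.
Their entries are at most $\sqrt2$ in absolute value.
Put $h_0=0$.

The \emph{main columns} are the first columns of groups $1,\ldots,K$, all columns of group $K+1$, and the first column of group $K+2$.
A \emph{unit} with label $(a,l)$ consists of four rows, indexed by $(\sigma,c)\in\{\pm1\}^2$, whose entries in the main columns are
\[
(a,\ \sigma h_l,\ c)
\]
and whose other entries are zero.
For each $a\in\mathcal A$, take $m_a$ units with label $(a,l)$ for every $l\in[g]$, and $gm_a$ units with label $(a,0)$.
This uses at most $n/2$ rows.
By symmetry the main columns are centered and orthogonal.
Their squared norms lie between $(1/4-o(1))n$ and $n/2$, and are equal within group $K+1$.

The remaining $n_1\ge n/2$ rows are \emph{filler rows}, on which the main columns vanish.
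If $p<n/2$, fill the other columns on these rows with distinct nonconstant columns of the discrete cosine matrix of order $n_1$.
Otherwise fill them with a sign matrix satisfying the conclusion of Lemma \ref{lem:known}(c).
Finally, rescale every column to norm $\sqrt n$, and call the result $X$.
For large $n$ its entries are bounded by $3$, and the eigenvalues of $n^{-1}X_{G_k}^TX_{G_k}$ lie in $[1/2,3/2]$ for $|k|\le2s$.
If $p<n/2$, its columns are centered and $X^TX=nI_p$.

Reparametrize the coefficients of the main columns linearly as $(b,z,\gamma)\in\bbR^K\times\bbR^g\times\bbR$, so that row $(\sigma,c)$ of a unit $(a,l)$ has linear predictor
\[
b^Ta+\sigma z_l+\gamma c,\qquad z_0:=0 .
\]
Then $\|\beta_{G_{K+1}}\|\asymp\|z\|/\sqrt g$.
Let $u$ be uniform on $\{\pm1\}^g$ and put $b_0=(1/K,\ldots,1/K)^T$.
The true parameter of the base experiment is $(b,z,\gamma)=(b_0,\theta u,\gamma_0)$, with all other coefficients zero.
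Thus $t=[K+2]$.
All true linear predictors are at most $1+o(1)$ in absolute value, and $w(1)>1/6$.
Hence, by \eqref{scales}, the pair $(X,\beta_0)$ lies in $\cP(\rho)$ for large $n$.
The same holds if $z$ or $\gamma$ is set to zero.

Let $E$ be the responses.
Summing over the rows of the units, put $T=\sum_ia_iE_i$, $D_l=\sum_{i:\,l_i=l}\sigma_iE_i$ for $l\in[g]$, and $S=\sum_ic_iE_i$.
Then
\begin{equation}\label{lik}
L_n(\beta)=b^TT+z^TD+\gamma S-\sum_i\psi(b^Ta_i+\sigma_iz_{l_i}+\gamma c_i)+L_{\rm fill},
\end{equation}
where $L_{\rm fill}$ involves only the filler rows and the other coefficients.

From now on $\beta$, with coordinates $(b,z,\gamma)$, is a draw from the base posterior conditioned on $Z=t$.
This is well defined with high probability, and we put $\beta=0$ otherwise.
Given $E$, the draw is independent of all other random variables.

\medskip\noindent\emph{Step 2: a comparison principle.}
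Consider a second experiment $(X',\beta_0',E')$ on the same probability space.
The pair $(X',\beta_0')\in\cP(\rho)$ may be random, and $E'$ follows \eqref{model} given this pair.
Suppose that, for some $j\in t$ and $k=t\setminus\{j\}$,
\begin{enumerate}
\item[(a)] $X'$ differs from $X$ only in group $j$ and has the same $K$-way margins;
\item[(b)] the true model of $\beta_0'$ is $k$;
\item[(c)] $X_{G_k}^TE'=X_{G_k}^TE$ with high probability.
\end{enumerate}
If $L_n'$ is its log likelihood, we claim that
\begin{equation}\label{compare}
L_n'(\beta)<L_n(\beta)\quad\text{with high probability.}
\end{equation}
By (a), both experiments use the same prior.
Let $J(\cdot)$ and $J'(\cdot)$ be their likelihoods integrated against it over a given model.
By (a) and (c), $J'(k)=J(k)$ with high probability.
Ratio consistency in the two experiments gives
\[
\frac{J'(t)}{J(t)}=\frac{J'(t)}{J'(k)}\,\frac{J(k)}{J(t)}=o_P(1).
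\]
The left side is the conditional expectation of $\exp\{L_n'(\beta)-L_n(\beta)\}$ given the two experiments.
Markov's inequality proves \eqref{compare}.
We always use the same filler responses in both experiments, so $L_{\rm fill}$ cancels.

To arrange (a), call $\chi=\pm\bigotimes_{j=1}^K(\mathbf 1_{a_j'}-\mathbf 1_{a_j})$ a \emph{box}, where $a,a'\in\mathcal A$ and $a_j<a_j'$ for all $j$.
It is a function on $\mathcal A$ with values $\pm1$ at $2^K$ vertices and zero elsewhere.
Write $\chi[f]=\sum_a\chi(a)f(a)$.
Then $\chi[f]=0$ whenever $f$ does not depend on some coordinate.

Suppose that we alter group $j\in\{K+1,K+2\}$ so that the number of rows with entries $(a,x)$ in the main columns changes by $\chi(a)F(x)$, for some function $F$.
A set of at most $K$ groups containing $j$ omits one of the groups $1,\ldots,K$.
Summing over that coordinate of $a$ cancels the change.
Sets not containing $j$ are unaffected, so (a) holds.
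As $K\ge2$, the entry bound, the column sums and the Gram matrix are also preserved.

\medskip\noindent\emph{Step 3: rearranging group $K+2$.}
Fix a box $\chi$, and let $m_\chi\asymp m$ be the minimum of $m_a$ over its vertices.
Let $\kappa:[g]\times\{\pm1\}\to\{-1,0,1\}$ depend only on $u$ and on randomness independent of $(u,E)$.
Define
\begin{align*}
\mu_\gamma(x)&=\frac12\int_{-1}^1\mu(x+\gamma x')\,dx',\\
R(\kappa)&=\sum_{l,\sigma}\kappa(l,\sigma)\,\chi\big[\mu(b_0^Ta+\sigma\theta u_l)-\mu_\gamma(b^Ta+\sigma z_l)\big].
\end{align*}
We show that
\begin{equation}\label{residual}
R(\kappa)=O_P(g\gamma_0).
\end{equation}

A \emph{$c$-pair} consists of the two rows of a unit that share a value of $\sigma$.
For every vertex $a$ and every $(l,\sigma)$ with $\kappa(l,\sigma)\ne0$, choose $m_\chi$ of the $c$-pairs with these $a,l,\sigma$.
In each of them, replace both values of $c$ by $\chi(a)\kappa(l,\sigma)$.
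The number of rows $(a,\sigma h_l,c)$ changes by $m_\chi\chi(a)\kappa(l,\sigma)c$, so the new design $X'$ satisfies (a) with $j=K+2$.
Take the true parameter $(b_0,\theta u,0)$.
Then $(X',\beta_0')\in\cP(\rho)$ as in Step 1.

Given $u$ and $\kappa$, a $c$-pair has linear predictors $x\pm\gamma_0$ in the base experiment and $x,x$ in the new one.
By Lemma \ref{lem:pairs} and $n\gamma_0^4\to0$, we can couple the experiments so that all response sums over $c$-pairs agree with high probability.
These sums determine $T$ and $D$, which gives (c).

Let $S'$ be the analogue of $S$.
Computing means and variances, and using $\sqrt n\ll n\gamma_0$,
\[
S=O_P(n\gamma_0),\qquad
S'=2m_\chi\sum_{l,\sigma}\kappa(l,\sigma)\,\chi[\mu(b_0^Ta+\sigma\theta u_l)]+O_P(\sqrt n).
\]
For $e=\pm1$ we have the identity $2\psi(x+e\gamma)-\psi(x+\gamma)-\psi(x-\gamma)=2e\gamma\mu_\gamma(x)$.
Therefore, with high probability,
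\[
L_n'(\beta)-L_n(\beta)=\gamma\{2m_\chi R(\kappa)+O_P(n\gamma_0)\}.
\]
Apply \eqref{compare} to both $\kappa$ and $-\kappa$.
The two strict inequalities force $\gamma\ne0$ and $m_\chi|R(\kappa)|=O_P(n\gamma_0)$.
This is \eqref{residual}.

\medskip\noindent\emph{Step 4: two consequences.}
First take $\kappa(l,1)=e_l$ and $\kappa(l,-1)=0$, where the $e_l$ are fair signs independent of each other and of $(u,E,\beta)$.
Then $R(\kappa)=\sum_le_lR_l$, where
\[
R_l=\chi[\mu(b_0^Ta+\theta u_l)-\mu_\gamma(b^Ta+z_l)].
\]
Given the $R_l$, we have $|\sum_le_lR_l|\ge\max_l|R_l|$ with probability at least $1/2$, as one sees by flipping the sign of the largest term.
So \eqref{residual} and \eqref{scales} give $\max_l|R_l|=o_P(1)$.

This holds for each of the countably many boxes, and $\theta\to0$.
Apply Lemma \ref{lem:pin} to $b$, $\gamma$ and the $z_l$ of largest modulus, along subsequences on which all these limits hold almost surely.
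We obtain
\begin{equation}\label{local}
\|b-b_0\|+|\gamma|+\max_l|z_l|=o_P(1).
\end{equation}

The function $w$ is analytic and not a polynomial, so $w^{(K)}$ does not vanish on an interval.
Hence there is a box with
\[
\omega:=\chi[w(b_0^Ta)]>0 .
\]
Fix this box for the rest of the proof, and define
\[
\tilde z_l=(2\omega)^{-1}\chi[\mu_\gamma(b^Ta+z_l)-\mu_\gamma(b^Ta-z_l)].
\]
The vector $\tilde z$ is a function of $\beta$ alone.
By \eqref{local} and the mean value theorem, $\tilde z_l=(1+o_P(1))z_l$ uniformly in $l$.
For $\kappa(l,\sigma)=\sigma u_l$ we have $R(\kappa)=2\omega\{(1+o(1))g\theta-u^T\tilde z\}$.
Since $\gamma_0\ll\theta$, \eqref{residual} gives
\begin{equation}\label{unbiased}
u^T\tilde z=(1+o_P(1))\,g\theta .
\end{equation}

\medskip\noindent\emph{Step 5: rearranging group $K+1$.}
Let $m'=\lfloor\delta m\rfloor$, which is below $m_\chi$ for large $n$.
Start again from $X$.
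For every vertex $a$ and every $l\in[g]$, relabel $m'$ units from $(a,l)$ to $(a,0)$ if $\chi(a)=1$, and from $(a,0)$ to $(a,l)$ if $\chi(a)=-1$.
The changes in the row counts are proportional to $\chi(a)$, so the new design $X'$ satisfies (a) with $j=K+1$.
Take the true parameter $(b_0,0,\gamma_0)$, so that again $(X',\beta_0')\in\cP(\rho)$.
Let $D'$ be the analogue of $D$.

We couple the two experiments by conditioning on pair sums, as in the matched pairs analysis of \cite{Cox}.
A \emph{$\sigma$-pair} consists of the two rows of a unit that share a value of $c$.
Let $\cS$ collect the response sums over $\sigma$-pairs and the filler responses in the base experiment, and let $\cS'$ do so in the new one.
The law of $\cS$ does not depend on $u$.
By Lemma \ref{lem:pairs} and $n\theta^4\to0$, we can take $\cS=\cS'$ with high probability.
Then $T$ and $S$ agree in the two experiments, which gives (c).
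Take $W\sim N_g(0,I_g)$, with $u$, $W$ and $(\cS,\cS')$ independent.

Let $N_l$ and $N_l'$ count the $\sigma$-pairs with second label $l$ and response sum one, in the two experiments.
Given $u$ and the pair sums, $D_l$ is a sum of $N_l$ independent signs with mean $u_l\tanh\theta$.
Likewise $D_l'$ is a sum of $N_l'$ independent fair signs.
By Lemma \ref{lem:known}(a), we can generate $N_l$ fair signs and $N_l'$ fair signs whose sums are within $2+W_l^2/4$ of $\sqrt{N_l}\,W_l$ and $\sqrt{N_l'}\,W_l$, respectively.
In the first collection, change each sign equal to $-u_l$ into $u_l$, independently with probability $\tanh\theta$.
Use further independent fair signs for pairs with second label $0$.
Both experiments then have the correct law.
The number of changed signs for a given $l$ has second moment at most $(1+m\theta)^2$.

Put $w_a=2\sum_{c=\pm1}w(b_0^Ta+\gamma_0c)$ and
\[
v=\sum_am_aw_a\asymp m,\qquad v'=v-m'\chi[w_a]=v-(4\omega+o(1))m' .
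\]
When computed from $\cS'$, the counts $N_l$ and $N_l'$ are sums of independent Bernoulli variables with total means $v$ and $v'$.
Any such sum $N$ satisfies $\bbE(\sqrt N-\sqrt{\bbE N})^2\le1$.
It follows that
\begin{equation}\label{coupling}
\|D-\sqrt v\,W\|+\|D'-\sqrt{v'}\,W\|=O_P\{\sqrt g(1+m\theta)\}=o_P(\delta\sqrt{gm}).
\end{equation}
Also $\sqrt v-\sqrt{v'}=(1+o(1))2\omega m'/\sqrt v\asymp\delta\sqrt m$.
Hence $D-D'=(2\omega m'/\sqrt v)(W+\eta)$ with $\|\eta\|=o_P(\sqrt g)$.

Put $y=\sqrt v\,z$.
On $\{\cS=\cS'\}$, \eqref{lik}, \eqref{local} and Taylor's theorem give
\begin{align*}
L_n'(\beta)-L_n(\beta)
&=z^T(D'-D)+m'\sum_{l=1}^g\chi\Big[\sum_{\sigma,c}\{\psi(b^Ta+\sigma z_l+\gamma c)-\psi(b^Ta+\gamma c)\}\Big]\\
&=\frac{2\omega m'}{v}\big\{(1+o_P(1))\|y\|^2-y^T(W+\eta)\big\}.
\end{align*}
By \eqref{compare}, this is negative with high probability.
Since $\|W\|^2=g+o_P(g)$, we conclude that
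\begin{equation}\label{calibrated}
\|y\|\le(1+o_P(1))\sqrt g,\qquad\|y\|^2\le y^TW+o_P(g).
\end{equation}

\medskip\noindent\emph{Step 6: the draw reproduces the noise.}
We turn correlation with the signal into correlation with the data, as in the fingerprinting method \citep{Bun}.
The sum of the $\psi$ terms in \eqref{lik} is even in each $z_l$.
So, given $E$, the $u_l$ are independent with means $\tanh(\theta D_l)$.
They are also independent of $\beta$ given $E$.
By Chebyshev's inequality,
\[
u^T\tilde z=\sum_l\tanh(\theta D_l)\tilde z_l+O_P(\|\tilde z\|).
\]
By \eqref{calibrated}, $\|\tilde z\|=O_P(\sqrt{g/m})$, which is $o_P(g\theta)$ because $n\theta^2\to\infty$.

Given $u$, each $D_l$ is a sum of at most $m$ independent bounded variables, with total mean $O(m\theta)=o(\sqrt m)$.
Hence $\bbE D_l^6=O(m^3)$.
From $|\tanh x-x|\le|x|^3$ we get
\[
\Big|\sum_l\{\tanh(\theta D_l)-\theta D_l\}\tilde z_l\Big|\le\theta^3\Big(\sum_lD_l^6\Big)^{1/2}\|\tilde z\|=O_P(\theta^3mg)=o_P(g\theta).
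\]
Thus \eqref{unbiased} yields $D^T\tilde z=g+o_P(g)$.
Using $\|\tilde z-z\|=o_P(\sqrt{g/m})$ and \eqref{coupling}, we obtain $y^TW=g+o_P(g)$.
With \eqref{calibrated}, this gives
\begin{equation}\label{reproduce}
\|y-W\|^2=\|y\|^2-2y^TW+\|W\|^2=o_P(g).
\end{equation}

\medskip\noindent\emph{Step 7: contradiction.}
We use the stability of exponential weighting, familiar from differential privacy \citep{McSherry}.
By \eqref{lik}, the conditional law of $\beta$ is proportional to $\exp(z^TD)\,\nu(d\beta)$, where the measure $\nu$ depends on the data only through $\cS$.
Let $\mathcal B=\{\beta:\|y\|\le2\sqrt g\}$.
Let $\bar\nu$ be the normalized restriction of $\nu$ to $\mathcal B$, or zero if $\nu(\mathcal B)=0$.
If $\|D\|\le2\sqrt{vg}$, then $|z^TD|\le4g$ on $\mathcal B$.
In that case the conditional law of $\beta$, restricted to $\mathcal B$, is at most $e^{8g}\bar\nu$.

For every fixed $x\in\bbR^g$, bounding the Gaussian density by its maximum gives
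\[
P(\|W-x\|\le\epsilon\sqrt g)\le\frac{(\epsilon^2g/2)^{g/2}}{\Gamma(g/2+1)}\le(e\epsilon^2)^{g/2}.
\]
Take $\epsilon=e^{-9}$.
Since $W$ is independent of $\bar\nu$,
\[
P\big\{J(t)>0,\ \|D\|\le2\sqrt{vg},\ \beta\in\mathcal B,\ \|y-W\|\le\epsilon\sqrt g\big\}\le e^{8g}e^{-17g/2}\longrightarrow0 .
\]
But this event has probability tending to one, by \eqref{coupling}, \eqref{calibrated} and \eqref{reproduce}.
This is a contradiction.
When $p<n/2$, every design used above is centered and orthogonal, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All estimates are uniform over $\cP(\rho)$.
The constants $C,C_1$ depend only on $M,\lambda,\Lambda$.
Put
\[
N=s(g+\log r),\qquad\varepsilon_i=E_i-\mu(x_i^T\beta_0),\qquad\xi_k=n^{-1/2}X_{G_k}^T\varepsilon,
\]
and let $F_k=n^{-1}H_k(\beta_0)$ and $Q_k=\xi_k^TF_k^{-1}\xi_k$.
For $k\ne t$ with $|k|\le s$, let $k^*=k\cup t$, $d_+=|k\setminus t|$, $d_-=|t\setminus k|$ and $d=d_++d_-$.
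There are at most $r^d$ models with a given $d$.

\medskip\noindent\emph{Step 1: the quadratic problem.}
Let $k_1\subseteq k_2$ with $|k_2|\le2s$, and write $Q_{k_2}-Q_{k_1}=\varepsilon^TO\varepsilon$ with $O$ symmetric.
If $\Sigma$ is the covariance matrix of $\varepsilon$, then $\Sigma^{1/2}O\Sigma^{1/2}$ is an orthogonal projection of rank $g|k_2\setminus k_1|$.
So $O$ is positive semidefinite with this rank, and the rank equals $\bbE\,\varepsilon^TO\varepsilon$.
Also $\|O\|\le\Lambda/\lambda$ by (A2).

Apply Lemma \ref{lem:known}(b) with $x=5s\log r$ to the pairs $(\emptyset,k_2)$.
Apply it with $x=3d\log r$ to the pairs $(t,k^*)$ and $(k,k^*)$.
By a union bound, with high probability,
\begin{equation}\label{quad}
\max_{|k_2|\le2s}\|\xi_{k_2}\|^2\le CN,\qquad
Q_k-Q_t\le g(d_+-d_-)+Cd\Delta\quad\text{for all }k .
\end{equation}

Write $u=\sqrt n(\beta-\beta_0)$, regarded as a vector indexed by $G_{k^*}$.
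Let $\phi(u)=\xi_{k^*}^Tu-u^TF_{k^*}u/2$.
Model $k$ is the affine subspace on which $u_{G_{t\setminus k}}=-\sqrt n\beta_{0,G_{t\setminus k}}$.
Let $\bar u$ be the nonrandom point of this subspace that minimizes $u^TF_{k^*}u$, and let $V_k$ be the minimum.
Then $V_k\ge\lambda\|\bar u\|^2\ge\lambda n\rho^2d_-$.
As $\bar u$ is $F_{k^*}$-orthogonal to all vectors supported on $G_k$, the maximum of $\phi$ over model $k$ is
\[
\phi_k=Q_k/2+\xi_{k^*}^T\bar u-V_k/2 .
\]
In particular $\phi_t=Q_t/2\ge0$.
By Hoeffding's inequality and a union bound, with high probability,
\[
\xi_{k^*}^T\bar u\le C\sqrt{V_kd\log r}\le V_k/4+C^2d\log r
\]
for all $k$.
Together with \eqref{quad}, this gives
\begin{equation}\label{phi}
\phi_k-\phi_t\le g(d_+-d_-)/2+Cd\Delta-\lambda n\rho^2d_-/4 .
\end{equation}
We work on these events from now on.

\medskip\noindent\emph{Step 2: approximation of the likelihood.}
Let $R^2=BN$, where the constant $B\ge1$ will be chosen after $A$.
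Put $\zeta=M\sqrt{2sg/n}$, so that $|x_i^T(\beta-\beta_0)|\le\zeta\|u\|$.
Since $\Delta^2\asymp(g+\log r)\log r$, Condition (A1) gives $\zeta R^3=o(\Delta)$.
As $\Delta\le2N$, it also gives $\zeta R\to0$.
From $|w'|\le w$ we have, for $\|u\|\le R$,
\[
e^{-\zeta R}F_{k^*}\preceq n^{-1}H_{k^*}(\beta)\preceq e^{\zeta R}F_{k^*}.
\]
Hence, on this ball,
\begin{equation}\label{lan}
L_n(\beta)-L_n(\beta_0)=\phi(u)+o(\Delta),\qquad\log\det\{n^{-1}H_k(\beta)\}=\log\det F_k+o(\Delta).
\end{equation}
For large $B$ and $n$, \eqref{quad} and \eqref{lan} give $L_n(\beta)-L_n(\beta_0)\le-\lambda R^2/4$ when $\|u\|=R$.
By concavity,
\begin{equation}\label{tail}
L_n(\beta)-L_n(\beta_0)\le-\lambda R\|u\|/4\qquad\text{for }\|u\|\ge R .
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
For the Gaussian slab, put
\[
f_k(\beta)=e^{-\|\beta\|^2/(2\tau^2)},\qquad\varsigma_k=(\det F_k)^{-1/2},\qquad\Delta_*=g+\log r .
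\]
For the Jeffreys slab, put $f_k(\beta)=\det\{n^{-1}H_k(\beta)\}^{1/2}$, $\varsigma_k=1$ and $\Delta_*=\Delta$.
In both cases $\alpha=g/2+A\Delta_*$, $f_k\le\Lambda^{sg/2}$, and
\[
\pi(Z=k\mid E)\propto e^{-\alpha|k|}\mathcal M_k,\qquad
\mathcal M_k=(2\pi)^{-g|k|/2}\int e^{L_n(\beta)-L_n(\beta_0)}f_k(\beta)\,du_{G_k}.
\]
By \eqref{tail} and $\|u\|\ge\|u_{G_k}\|_1/\sqrt{sg}$, the region $\|u\|>R$ contributes at most
\[
\Lambda^{sg/2}e^{-\lambda R^2/8}\{16\sqrt{sg}/(\lambda R)\}^{g|k|}\le e^{-\lambda R^2/10}
\]
to $\mathcal M_k$, for large $B$.
On the remaining region we use \eqref{lan} and a Gaussian integral.
Thus
\[
\mathcal M_k\le\varsigma_ke^{\phi_k+o(\Delta)}+e^{-\lambda R^2/10}.
\]

The law $N(F_t^{-1}\xi_t,F_t^{-1})$ has second moment at most $CN$, so it gives mass at least $1/2$ to the ball for large $B$.
Moreover, $\lambda\|\beta_0\|^2\le\sup_xx^2w(x)\le1$ by (A2), and $R^2/n\to0$.
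So the Gaussian $f_t$ is bounded below on the ball.
Since $\Delta\to\infty$, both priors satisfy
\[
\mathcal M_t\ge\varsigma_te^{\phi_t-o(\Delta)}\ge e^{-CN}.
\]

The ratios $\det F_{k^*}/\det F_k$ and $\det F_{k^*}/\det F_t$ are determinants of Schur complements of orders $gd_-$ and $gd_+$.
Their eigenvalues lie in $[\lambda,\Lambda]$.
Hence $\varsigma_k/\varsigma_t\le e^{Cd\Delta_*}$ in both cases.
Using \eqref{phi}, for large $n$,
\[
\frac{\pi(Z=k\mid E)}{\pi(Z=t\mid E)}\le
\exp\Big\{-A\Delta_*(d_+-d_-)+C_1d\Delta_*-\frac{\lambda n\rho^2d_-}{4}\Big\}+e^{s\alpha+CN-\lambda BN/10},
\]
where $C_1$ does not depend on $A$ or $B$.

Take $A_0=C_1+2$.
Since $\lambda n\rho^2/4\ge2A\Delta_*$, the first term is at most $e^{-2d\Delta_*}\le r^{-2d}$.
Its sum over $k\ne t$ is at most $\sum_{d\ge1}r^{-d}\to0$.
There are at most $e^{2N}$ models, and $s\alpha\le(2A+1)N$.
So the sum of the second terms tends to zero for large $B$.
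This proves (i) and (ii).

For (iii), \eqref{lan} and \eqref{tail} bound the supremum of $L_n(\beta)-L_n(\beta_0)$ over model $k$ by $\max\{\phi_k+o(\Delta),-\lambda R^2/4\}$.
The supremum over model $t$ is at least $\phi_t-o(\Delta)$, because $F_t^{-1}\xi_t$ lies in the ball.
The same comparison therefore applies with $\Delta_*=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We use the second moment method for mixtures \citep{Ingster}.
Let $X$ have independent fair sign entries.
Let $P_0$ be the law of $(X,E)$ when $\beta_0=0$.
Let $P_1$ be its law when one uniformly chosen group is active, with independent coefficients $\pm\rho/\sqrt g$.
Condition (A1) implies $|x_i^T\beta_0|^2\le g\Delta/n\to0$ and $s(g+\log r)=o(n)$.
By Lemma \ref{lem:known}(c), $(X,\beta_0)\in\cP(\rho)$ with high probability under both laws.

The likelihood ratio of one observation under $\beta$ against $0$ is $1+(2E_i-1)\tanh(x_i^T\beta/2)$.
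So, for independent draws $\beta,\beta'$ of the coefficient vector,
\[
\bbE_0\Big(\frac{dP_1}{dP_0}\Big)^2=\bbE_{\beta,\beta'}\big[1+\bbE_x\{\tanh(x^T\beta/2)\tanh(x^T\beta'/2)\}\big]^n .
\]
The inner expectation is zero if the two active groups differ.
Otherwise it equals $\beta^T\beta'/4+O(\rho^4)$, because $|\tanh x-x|\le|x|^3$ and $\bbE(x^T\beta)^4\le3\rho^4$.
Now $n\rho^4\le\Delta^2/n=o(\log r)$.
Hence the second moment is at most
\[
1+r^{-1+o(1)}\cosh^g\Big(\frac{n\rho^2}{4g}\Big)
\le1+r^{-1+o(1)}\exp\Big(\min\Big\{\frac{\Delta^2}{32g},\frac{\Delta}{4}\Big\}\Big)\le1+r^{-1/2+o(1)},
\]
where the last step treats $g\ge\log r$ and $g<\log r$ separately.
Thus the total variation distance between $P_0$ and $P_1$ tends to zero.
Every selector then satisfies $P_0(\hat t\ne\emptyset)+P_1(\hat t=\emptyset)\ge1-o(1)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
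The second assertion is Theorem \ref{thm:upper}(i).
For the first, suppose that $n\rho^2=o(g+\log r)$ along a subsequence.
Pass to a further subsequence on which either $g>\log r$ or $g\le\log r$.
In the first case, $g\to\infty$ and $n\rho^2=o(g)$, contradicting Theorem \ref{thm:lower}.
In the second case, $n\rho^2\le\Delta$ eventually.
Ratio consistency makes the posterior mode a uniformly consistent selector, contradicting Theorem \ref{thm:minimax}.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $K\ge2$, and let $b_0$, $\mu_\gamma$ and boxes be as in the proof of Theorem \ref{thm:lower}.
Suppose that $(b_n,\gamma_n,z_n)\in\bbR^K\times\bbR\times\bbR$ satisfies
\[
\chi[\mu_{\gamma_n}(b_n^Ta+z_n)]\longrightarrow\chi[\mu(b_0^Ta)]\quad\text{for every box }\chi .
\]
Then $(b_n,\gamma_n,z_n)\to(b_0,0,0)$.
\end{lemma}

\begin{proof}
Let $V$ be standard logistic and let $U$ be independent of $V$ and uniform on $[-1,1]$.
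Then $\mu_\gamma(x)=P(V+\gamma U\le x)$.

Suppose that the sequence is unbounded.
Along a subsequence its norm tends to infinity and its direction converges to a unit vector $(b,\gamma,z)$.
If $\gamma\ne0$, then $\mu_{\gamma_n}(b_n^Ta+z_n)\to P(\gamma U\le b^Ta+z)$ for every $a$.
If $\gamma=0$, the limit is $\mathbf 1\{b^Ta+z>0\}$ wherever $b^Ta+z\ne0$.
In either case the limit is affine on some open cube inside $[-1,1]^K$.
Since $K\ge2$, boxes annihilate affine functions.
So $\chi[\mu(b_0^Ta)]=0$ for all boxes in that cube.
Dividing by the volume of the box and shrinking it shows that $\mu^{(K)}$ vanishes on an interval.
This is impossible, because $\mu$ is analytic and not a polynomial.

The sequence is therefore bounded.
Let $(b,\gamma,z)$ be a limit point.
Shrinking boxes again, and using analyticity, we get
\[
\Big(\prod_{j=1}^Kb_j\Big)\mu_\gamma^{(K)}(b^Ta+z)=K^{-K}\mu^{(K)}(b_0^Ta)\qquad\text{for all }a\in\bbR^K .
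\]
The right side is not constant, so comparing gradients gives $b=cb_0$ with $c\ne0$.
Then $\mu_\gamma(cx+z)-\mu(x)$ is bounded and has vanishing $K$th derivative, so it is constant.
Letting $x\to\pm\infty$ shows that $c>0$ and that the constant is zero.
Thus $V+\gamma U-z$ has the law of $cV$.
Taking means gives $z=0$.
The characteristic function of $V$ has no real zeros, while that of $\gamma U$ has some if $\gamma\ne0$.
Hence $\gamma=0$, and then $c=1$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Consider at most $n$ pairs of Bernoulli variables, all independent, where pair $i$ has success probabilities $\mu(x_i+h_i)$ and $\mu(x_i-h_i)$.
Suppose that $|x_i|\le2$ and $|h_i|\le h\le1$.
Then the law of the vector of pair sums is within $C\sqrt n\,h^2$ in total variation of its law when all $h_i=0$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
The probabilities of the sums $0,1,2$ are proportional to $1$, $2e^{x_i}\cosh h_i$ and $e^{2x_i}$.
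They are bounded away from zero and differ by $O(h^2)$ from their values at $h_i=0$.
So the squared Hellinger distance is $O(h^4)$ for one pair and $O(nh^4)$ for the product.
\end{proof}

\begin{lemma}[Known results]\label{lem:known}
\begin{enumerate}
\item[(a)] {\rm(Tusn\'ady's inequality; \citealp{Bretagnolle}.)}
Let $W\sim N(0,1)$ and let $N\ge0$ be an integer.
There is a function $S_N$ of $W$, distributed as a sum of $N$ independent fair signs, with $|S_N-\sqrt N\,W|\le2+W^2/4$.
\item[(b)] {\rm(Hanson--Wright inequality; \citealp{Rudelson}.)}
Let $\varepsilon$ have independent centered coordinates bounded by one.
For an absolute constant $C$, every matrix $O$ with Frobenius norm $\|O\|_F$ and every $x>0$,
\[
P\big\{|\varepsilon^TO\varepsilon-\bbE\,\varepsilon^TO\varepsilon|>C(\|O\|_F\sqrt x+\|O\|x)\big\}\le2e^{-x}.
\]
\item[(c)] {\rm(\citealp[Theorem 4.6.1]{Vershynin}, and a union bound.)}
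Let $Y$ be an $n_1\times p$ matrix of independent fair signs, where $s(g+\log r)=o(n_1)$.
With high probability, the eigenvalues of $n_1^{-1}Y_{G_k}^TY_{G_k}$ lie in $[1/2,3/2]$ for all $|k|\le2s$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(2003)]{BickelRitov}
Bickel, P.~J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31, 1033--1053.

\bibitem[Bretagnolle and Massart(1989)]{Bretagnolle}
Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Annals of Probability}, 17, 239--256.

\bibitem[Bun et~al.(2014)]{Bun}
Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. In \emph{Proceedings of STOC 2014}.

\bibitem[Butucea et~al.(2023)]{Butucea}
Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A.~B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Annals of Statistics}, 51. arXiv:2112.15042.

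\bibitem[Chen et~al.(2008)]{ChenIbrahimKim}
Chen, M.-H., Ibrahim, J.~G. and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. \emph{Journal of the American Statistical Association}, 103, 1659--1664.

\bibitem[Clarke and Barron(1994)]{ClarkeBarron}
Clarke, B.~S. and Barron, A.~R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{Journal of Statistical Planning and Inference}, 41, 37--60.

\bibitem[Cox(1958)]{Cox}
Cox, D.~R. (1958). Two further applications of a model for binary regression. \emph{Biometrika}, 45, 562--565.

\bibitem[Ibrahim and Laud(1991)]{IbrahimLaud}
Ibrahim, J.~G. and Laud, P.~W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{Journal of the American Statistical Association}, 86, 981--986.

\bibitem[Ingster and Suslina(2003)]{Ingster}
Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

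\bibitem[Lee et~al.(2025)]{LeeChaeMartin}
Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

\bibitem[Lee and Cao(2019)]{LeeCao}
Lee, K. and Cao, X. (2019). Bayesian group selection in logistic regression with application to MRI data analysis. arXiv:1912.01833.

\bibitem[Li and Lu(2026)]{LiLu}
Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

\bibitem[McSherry and Talwar(2007)]{McSherry}
McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{Proceedings of FOCS 2007}.

\bibitem[Meier et~al.(2008)]{Meier}
Meier, L., van de Geer, S. and B\"uhlmann, P. (2008). The group lasso for logistic regression. \emph{Journal of the Royal Statistical Society, Series B}, 70, 53--71.

\bibitem[Narisetty et~al.(2019)]{Narisetty}
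Narisetty, N.~N., Shen, J. and He, X. (2019). Skinny Gibbs: a consistent and scalable Gibbs sampler for model selection. \emph{Journal of the American Statistical Association}, 114, 1205--1217.

\bibitem[Ritov et~al.(2014)]{Ritov}
Ritov, Y., Bickel, P.~J., Gamst, A.~C. and Kleijn, B.~J.~K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statistical Science}, 29, 619--639.

\bibitem[Robins and Ritov(1997)]{RobinsRitov}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.

\bibitem[Rudelson and Vershynin(2013)]{Rudelson}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, no.~82.

\bibitem[Saban\'es Bov\'e and Held(2011)]{BoveHeld}
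Saban\'es Bov\'e, D. and Held, L. (2011). Hyper-$g$ priors for generalized linear models. \emph{Bayesian Analysis}, 6, 387--410.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xu and Ghosh(2015)]{XuGhosh}
Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. \emph{Bayesian Analysis}, 10, 909--936.

\bibitem[Yang and Narisetty(2020)]{YangNarisetty}
Yang, X. and Narisetty, N.~N. (2020). Consistent group selection with Bayesian high dimensional modeling. \emph{Bayesian Analysis}, 15, 909--935.

\end{thebibliography}
\end{document}
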